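# Discrepancy and the Limits of Mean Field Load Balancing on Locally Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse mean field control replaces a large queueing network by its local limit and optimizes over local policies. This leaves open how well an unrestricted controller can do, and whether the mean field solution comes close to it. We answer both questions for locally tree-like $d$-regular networks of identical exponential servers with constant load $\lambda<1$ and buffer size $B$. The degree $d$ is fixed and large, and the synchronization delay is zero or sufficiently small in terms of $d$. The optimal drop rate over all centralized policies equals $(e^{1-\lambda}\lambda^B d^{-(B-\lambda)})^d$ up to a factor $d^{O(\sqrt d)}$. Join-the-shortest-queue with uniform tie-breaking and no delay is worse by a factor of at least $d^{(1-\lambda-o(1))d}$. We bound the remaining factor in the optimum from both sides by combinatorial discrepancies of the graph, and show that the local limit does not determine it. On some networks, every local policy loses a factor $d^{\Omega(\sqrt d)}$ in discounted drop rate as the network grows, whatever its radius and memory. Approximating the optimum within such a factor is NP-hard under randomized reductions.

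## 1 Introduction

In many computing systems a scheduler can reach only a few servers, and their number does not grow with the system. Optimal routing is then a Markov decision problem with exponentially many states, and the classical mean field approximation does not apply. Tahir, Cui and Koeppl [21] proposed to pass to the local weak limit of the network and to solve a mean field control (MFC) problem there. They showed that the drop rate of each fixed MFC policy converges, so that the best of finitely many such policies in the limit is also the best of them in large networks.

This guarantee compares MFC policies with each other. To call one of them near-optimal, one must compare it with the best policy for the finite network. In this work we estimate that optimum on regular networks that look locally like trees, and we find that it depends on a global property of the graph.

The mechanism is as follows. If few jobs are dropped, about a fraction $\lambda$ of the servers is busy, so an average scheduler sees about $\lambda d$ busy servers. A burst of its own arrivals can fill the remaining places. Each additional busy server makes such a burst about $d$ times more likely. A good controller must therefore keep the set of busy servers evenly spread over all neighbourhoods at once, which is a discrepancy problem. Our main task is the converse: we turn an evenly spread set into an online policy that keeps this set almost always busy and its complement almost always idle.

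**Related work.** Join-the-shortest-queue (JSQ) is optimal on the complete graph [25]. On suitably connected graphs of growing degree it remains asymptotically optimal, or has the classical mean field limit [15, 17, 24]. Expanders of growing degree also allow vanishing delay [22]. These results do not give the optimal drop rate at a fixed degree, where specific policies have been studied by pair approximation [5]. Graphical balls-into-bins processes [3] have no departures and a different objective.

The theory in [21] rests on the local convergence of interacting processes [11]. Schmidt and Cui [18] prove convergence of optimal values within a compact, equicontinuous class of shared local policies. Jiang, Neuman and Tuschmann [9] prove convergence under the stronger local-global topology, for static problems and for decentralized diffusions coupled through their costs. They also point out that local convergence does not suffice for classical parameters such as the independence and domination densities. To our knowledge, no such failure was known for homogeneous load balancing, whose statement contains no combinatorial objective.

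Several of our tools have precedents. Breaking the symmetry between identical servers is familiar from sequential hunting in telephone gradings [20] and from Vöcking's allocation rule [23]. We use tokens as in join-the-idle-queue [13], rounds as in the nibble method [16], and attenuation as in stochastic matching [1]. Our discrepancy lower bound is a classical first moment argument [2], and our reduction starts from set splitting as in [4]. The contrast between lifts and random regular graphs also appears in [9].

**Contributions.** For large fixed degree and zero or very small delay, (i) we bound the optimal drop rate of every locally tree-like regular network from both sides in terms of discrepancy, which gives the first two terms of its logarithm; (ii) we show that JSQ with uniform tie-breaking already has the wrong first term; (iii) we show that the local limit does not determine the optimum, and that sparse MFC is not asymptotically optimal; and (iv) we prove that the optimum is hard to approximate.

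## 2 Queueing System

Throughout, $\lambda\in(0,1)$ and the integer $B\ge1$ are fixed. The positive constants $c,C$ depend only on $\lambda,B$ and may change from line to line. **All results assume that $d\ge d_0(\lambda,B)$ and that the discount rate $\beta$ lies in $(0,1/d]$.**

### 2.1 Finite Queueing System

We use the model of [21], with a constant arrival rate and a free choice among the accessible queues. Let $G$ be a simple $d$-regular graph on $N$ vertices, and let $N_v$ be the set of neighbours of $v$. Every vertex carries a scheduler and a server.

Jobs arrive at scheduler $v$ as a Poisson process of rate $\lambda$, and each is sent at once to a queue in $N_v\cup\{v\}$. Queue $u$ holds $z_u(t)\in\{0,\dots,B\}$ jobs and starts empty. A job sent to a full queue is dropped. Each server has a Poisson clock of rate one, and each *tick* completes a job if one is present. All these processes are independent. The ticks of an idle server can be simulated, so we let policies observe them.

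A policy may use the whole graph, the whole past and additional randomness. With synchronization delay $\Delta t=0$, it decides at each arrival. With $\Delta t>0$, it fixes a routing distribution for every scheduler at each multiple of $\Delta t$, and jobs are routed independently by these distributions until the next epoch. The drop rate and its optimum are

$$
J^G(\pi)=\frac{\beta}{N}\,\mathbb E\sum_{\text{drop times }s}e^{-\beta s},\qquad J^*(G)=\inf_\pi J^G(\pi).
$$

### 2.2 Sparse Graph Mean Field System

Let $\operatorname{cyc}_r(G)$ be the fraction of vertices whose ball of radius $r$ does not induce a tree. A sequence $G_n$ *converges locally* to the $d$-regular tree $\mathbb T_d$ if $\operatorname{cyc}_r(G_n)\to0$ for every $r$.

A policy is *local* if all schedulers use one measurable, isomorphism-invariant rule with some finite radius $r\geq1$. The rule may depend on time, on a shared random seed, and on the ball of radius $r$, marked with independent private seeds and the history of arrivals, ticks and job destinations. This includes JSQ. It also includes the MFC policies of [21], whose input, the law of the limiting system, is a deterministic function of time.

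**Lemma 2.1.** *If $G_n$ converges locally to $\mathbb T_d$ and $\pi$ is local, then $J^{G_n}(\pi)$ converges to the drop rate $J^{\mathbb T_d}(\pi)$ at the root of the tree.*

This is the analogue of [21, Theorem 2.1]. The *mean field value* is

$$
J_{\mathrm{MF}}=\inf_{\pi\text{ local}}J^{\mathbb T_d}(\pi).
$$

### 2.3 Optimality Guarantees

Define the benchmark

$$
\Lambda=\Big(\frac{e^{1-\lambda}\lambda^B}{d^{\,B-\lambda}}\Big)^{d}
$$

and the average and maximal discrepancies

$$
\operatorname{disc}_1(G)=\min_S\frac1N\sum_v\big||S\cap N_v|-\lambda d\big|,\qquad
\operatorname{disc}_\infty(G)=\min_S\max_v\big||S\cap N_v|-\lambda d\big|,
$$

where $S$ ranges over vertex sets. Our main result bounds the dynamic optimum by these static quantities, uniformly in $N$.

**Theorem 2.2.** *There is $R\le C\log d$ such that, for every $d$-regular graph $G$ and every $\Delta t\ge0$,*

$$
\Lambda\, d^{\frac12\operatorname{disc}_1(G)-C}\;\le\; J^*(G)\;\le\;\Lambda\, d^{\,3\operatorname{disc}_\infty(G)+C\log^3 d}+\operatorname{cyc}_R(G)+d^3\Delta t .
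$$

The recently proved Beck–Fiala bound [6, 10] gives $\operatorname{disc}_\infty(G)=O(\sqrt d)$. We use it only in the next statement.

**Corollary 2.3.** *Suppose that $\Delta t\le\Lambda$ and $\operatorname{cyc}_R(G)\le\Lambda$, the latter being true whenever the girth exceeds $2R+1$. Then*

$$
\log J^*(G)=-(B-\lambda)\,d\log d+(1-\lambda+B\log\lambda)\,d+O(\sqrt d\log d).
$$

*If moreover $\Delta t=0$, then JSQ with uniform tie-breaking satisfies $J^G(\mathrm{JSQ})\ge e^{-Cd}d^{(1-\lambda)d}J^*(G)$.*

The order of the error term cannot be improved, because graphs with the same local limit differ by this much.

**Theorem 2.4.** *Let $\Delta t\le\Lambda$. There are sequences $G_n$ and $G_n'$ of bipartite $d$-regular graphs, both converging locally to $\mathbb T_d$, such that*

$$
\limsup_n J^*(G_n)\le\Lambda\, d^{\,C\log^3d},\qquad \liminf_n J^*(G_n')\ge\Lambda\, d^{\,c\sqrt d}.
$$

*The mean field value satisfies*

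$$
\Lambda\, d^{\,c\sqrt d}\le J_{\mathrm{MF}}\le\Lambda\, d^{\,C\sqrt d\log d}.
$$

*In particular, every local policy $\pi$ has $\liminf_n J^{G_n}(\pi)/J^*(G_n)\ge d^{\,c\sqrt d}$.*

Thus local policies can attain both leading terms of Corollary 2.3, but they cannot attain the optimum. There is also a computational obstruction.

**Theorem 2.5.** *Fix $d$, $\beta$ and $\Delta t\le\Lambda$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $J^*(G)$ within a factor $d^{\,c\sqrt d}$ on all bipartite $d$-regular graphs.*

A very small delay is necessary for drop rates of order $\Lambda$. For $0<\Delta t\le1$, the probability is at least $c\,d^{-B}\Delta t^{B+1}$ that a scheduler sends $B+1$ jobs in one epoch to the same queue and that this queue has no tick. Hence $J^*(G)\ge c(\Delta t/d)^B$.

All proofs are in the Appendix.

## 3 Constructions

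We now describe the policy behind the upper bounds and the graphs behind the separations.

### 3.1 Load Balancing Algorithm

Let $L=\lceil A\log d\rceil$, where $A=A(\lambda,B)$ is a large constant chosen in (6), and let $R=2L+4$. We first take $\Delta t=0$.

#### 3.1.1 Plans

A *plan* consists of a set $S$ of *primary* servers and disjoint sets $E_1,\dots,E_L$ of arcs $(v,u)$, each leading from a scheduler $v$ to a server $u\in S\cap N_v$. It has positive integer parameters $k,\ell$ and a real parameter $M$, with

$$
k\ge\lambda\ell+4L^2,\qquad \lambda d\le M\le\tfrac{1+\lambda}{2}d. \tag{1}
$$

The plan is *valid at $v$* if $|S\cap N_v|\le M$ and, for every $j$, exactly $k$ arcs of $E_j$ leave $v$ and at most $\ell$ enter $v$. A vertex is *good* if its ball of radius $R$ is a tree and the plan is valid throughout this ball.

#### 3.1.2 Token market

The primary servers must absorb almost all jobs with very little spare capacity. We match jobs to their ticks in $L$ rounds, each of which uses its own arcs. The market ignores the queue lengths and runs in stationarity, with simulated arrivals and ticks at negative times. Set

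$$
\delta=\frac{4L^2}{k},\quad q_j=\Big(\frac{31}{32}\Big)^{j-1},\quad
\rho_j=(1-\delta)q_j+\delta\Big(1-\frac{j-1}{2L}\Big),\quad \tau_j=\frac{\delta}{2L\rho_j}.
$$

Each tick creates a *token*, which the next tick of the same server destroys. A token that is alive and unsold at age $\tau_1+\dots+\tau_{j-1}$ *enters round $j$*. It is then *displayed in round $j$* for time $\tau_j$ or until it is destroyed, even if it is sold in the meantime.

An arriving job passes instantly through rounds $1,\dots,L$ until it buys a token. In round $j$, a job of scheduler $v$ proceeds as follows.

1. It *calls* each server $u$ with $(v,u)\in E_j$, independently with probability $\theta_{u,j}$.
2. It is *eligible at $u$* if $u$ is the only called server displaying a token in round $j$, and no other job has called $u$ in round $j$ during the preceding $\tau_j$ time units.
3. If it is eligible at $u$, it buys the token with probability $\alpha_{v,u}$.

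Step 2 ensures that no token is sold twice. The probabilities are defined by induction on $j$. Let $p_{u,j}$ be the stationary probability that $u$ displays a token in round $j$, and let $e_{v,u}$ be the rate of jobs of $v$ that are eligible at $u$. With $1/0=\infty$, put

$$
\theta_{u,j}=\min\Big\{1,\frac1{8k\,p_{u,j}}\Big\},\qquad \alpha_{v,u}=\min\Big\{1,\frac{\lambda q_j}{32k\,e_{v,u}}\Big\}.
$$

**Lemma 3.1.** *If the ball of radius $2L$ around $w$ is a tree on which the plan is valid, then the jobs of $w$ that buy no token have rate $\lambda(31/32)^L$.*

#### 3.1.3 Routing

A scheduler is *alarmed* at time $s$ if it has at least $8L$ arrivals in $(s-L,s]$. A job of scheduler $w$ is routed by the first applicable rule, using the state just before its arrival. Ties are broken at random.

- **(R1)** If $w$ is alarmed, join a shortest queue in $N_w$.
- **(R2)** If the job has bought a token of $u$, queue $u$ is empty, and no scheduler in $N_u$ is alarmed, join $u$.
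- **(R3)** Join a shortest queue in $N_w\setminus S$. If this set is empty, which cannot happen at a valid vertex, join queue $w$.

Simulated jobs at negative times are not routed, and all queues count as empty at those times.

For $\Delta t>0$, we run a shadow copy of the undelayed system on the same arrivals and ticks. The coins of each scheduler's next job are drawn in advance. At each epoch, a scheduler is assigned the queue that its next job would join in the shadow system if it arrived at that instant.

**Proposition 3.2.** *Let $g$ be the fraction of vertices that are not good. The policy above satisfies*

$$
J^G(\pi)\le\Lambda\, d^{\,C\log d}(d/\lambda)^{M-\lambda d}+g+d^3\Delta t .
$$

### 3.2 Topologies

All our examples come from a *typed configuration model*. There are two sides of $n$ vertices each, and every vertex has $d$ half-edges. Each half-edge has one of $m$ types. Every type occurs equally often on the two sides, and at least $K$ times on each. Independently for each type, the two sides are matched uniformly at random.

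For $p\in[0,1]^m$, let $Y_v(p)$ be a sum of independent Bernoulli variables, one for each half-edge of $v$, where a half-edge of type $i$ has parameter $p_i$. Parallel edges count as cycles, and neighbours are counted with multiplicity.

**Lemma 3.3.** *The random multigraph $G$ has the following properties.*

*(a) $\mathbb E\operatorname{cyc}_r(G)=O_{d,r}(1/K)$.*

*(b) Suppose that, on each side and for every $p$,*

$$
\frac1n\sum_v\mathbb P\big(|Y_v(p)-\lambda d|\le\varepsilon\sqrt d\big)\le\frac1{100}. \tag{2}
$$

*Then $\operatorname{disc}_1(G)\ge\varepsilon\sqrt d/2$ with probability at least $1-2(nd+1)^m(2/5)^n$.*

## 4 Conclusion

On locally tree-like networks of large degree and very small delay, the optimal drop rate depends on how evenly a set of busy servers can be spread. The local limit determines the two leading terms of its logarithm, but not the correction of order $\sqrt d\log d$. In our undelayed policy, the only global ingredient is a static plan. This suggests applying MFC to graphs that have first been labelled by a global computation.

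Our separations are ratios of very small drop rates. They make no claim about the small degrees and delays of order one simulated in [21]. It remains open to treat that regime, and to replace the two discrepancies in Theorem 2.2 by a single graph parameter.

## Appendix A: Proofs

Besides standard probability inequalities [8] and König's edge-colouring theorem [19], we use three results.

**Local lemma** [14]. Consider finitely many bad events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $D\ge1$ others, where $ep(D+1)\le1$. Repeatedly resample the variables of an occurring bad event, chosen by any rule. Then each event is resampled at most once in expectation. In particular, some assignment avoids all the events.

**Rounding.** A 0–1 matrix with at most $d$ ones per column has a column signing whose row sums are at most $3\sqrt{2\pi d}$ in absolute value [6, Corollary 1.2]. This applies to every column submatrix. By [12], every vector in $[0,1]^N$ can therefore be rounded to $\{0,1\}^N$ with error at most $3\sqrt{2\pi d}$ in each row. Thus $\operatorname{disc}_\infty(G)\le8\sqrt d$.

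**Set splitting** [7]; see also [4]. A 0–1 assignment *splits* a four-element set if it has exactly two ones in that set. For some absolute $\varphi>0$, it is NP-hard to distinguish families of four-element sets in which some assignment splits every set from those in which every assignment splits at most a fraction $1-\varphi$.

### A.1 Finite propagation and rerouting

**Proof of Lemma 2.1.** The destination of a job is determined by the seeds, arrivals, ticks and earlier destinations within distance $r$. Tracing this dependence backwards gives chains of arrivals with decreasing times, in which consecutive arrivals are within distance $r$. The expected number of chains of length $m$ in $[0,t]$ that start in $N_v\cup\{v\}$ is at most

$$
(t\,d^{r+1})^m/m!\,. \tag{3}
$$

This tends to zero as $m\to\infty$, uniformly in the graph. If there is no such chain, the drops at queue $v$ up to time $t$ are determined inside the ball of radius $rm+1$. This defines the process on $\mathbb T_d$ and proves convergence up to time $t$. Later drops contribute at most $e^{-\beta t}$. ∎

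**Lemma A.1.** *Run two policies on the same arrivals and ticks. Up to any time, their numbers of drops differ by at most the number of jobs that they route differently. The same holds for the discounted counts.*

*Proof.* Insert one job into the input of a single queue. Either it is dropped, or the old and new queue lengths differ by one. They then continue to differ by one until the longer queue drops a job that the shorter accepts, or serves a job while the shorter is empty. Afterwards they agree. So an insertion increases the number of drops up to any time by zero or one.

Rerouting a job is one deletion and one insertion, which gives the first claim. Integration by parts gives the second. ∎

### A.2 Proof of Lemma 3.1

Regard schedulers and servers as separate nodes, and arcs as edges between them. Over a subtree of $G$, this bipartite graph is a forest.

The *round-$j$ input* of a scheduler consists of its arrival times and the information which jobs enter round $j$. That of a server consists of its ticks and the information which tokens enter round $j$. By induction on $j$, the rules give the following property.

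> **(D)** The round-$j$ input of a node is determined by the arrivals, ticks and coins of rounds before $j$ at the nodes reachable from it by at most $2(j-1)$ edges of $E_1\cup\dots\cup E_{j-1}$.

Let entering round $L+1$ mean leaving round $L$ unmatched. We prove the following claim for $1\le j\le L+1$. If the ball of radius $2(j-1)$ around $x$ is a tree on which the plan is valid, then the jobs of $x$ enter round $j$ at rate exactly $\lambda q_j$, and the tokens of $x$ enter it at rate at least $\rho_j$. For $j=1$ this holds because $q_1=\rho_1=1$.

Assume the claim for $j$, and let the ball of radius $2j$ around $x$ be a tree on which the plan is valid. Take $(v,u)\in E_j$ with $x\in\{v,u\}$. The induction hypothesis applies to $v$, $u$ and all their $E_j$-neighbours.

The round-$j$ inputs of these nodes are independent. Indeed, the nodes are joined by edges of $E_j$. In a forest, no two of them can also be joined by edges of earlier classes, so the sets in (D) are disjoint.

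We have $\rho_j\ge\delta/2$, and hence $\tau_j\le1/L$. Entry into a round is independent of later ticks, so

$$
p_{u,j}\ge\rho_j(1-e^{-\tau_j})\ge\frac{\rho_j\tau_j}{2}=\frac Lk .
$$

Consequently

$$
\theta_{u,j}\,p_{u,j}=\frac1{8k},\qquad \theta_{u,j}\le\frac1{4k\rho_j\tau_j}=\frac1{8L}. \tag{4}
$$

The same holds for the other $E_j$-neighbours of $v$. Also, (1) gives $\lambda\ell\le(1-\delta)k$, and therefore $\lambda\ell q_j\le k\rho_j$.

Consider a typical job of $v$, that is, add a point to its Poisson process. With probability $q_j/(8k)$, the job enters round $j$, calls $u$, and finds a token displayed there. Condition on this event. By independence and (4), the obstructions to eligibility have the following probabilities.

- The job calls another displaying server with probability at most $k/(8k)=1/8$.
- Another scheduler has called $u$ in the preceding $\tau_j$ time units with probability at most $\ell\lambda q_j\tau_j\theta_{u,j}\le1/4$.
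- Scheduler $v$ has had more than $L$ arrivals in that interval with probability at most $1/((L+1)!\,q_j)\le1/8$.
- It has had at most $L$, and one of them has called $u$, with probability at most $L\theta_{u,j}\le1/8$.

Thus $e_{v,u}\ge3\lambda q_j/(64k)$. By the choice of $\alpha_{v,u}$, sales along $(v,u)$ have rate exactly $\lambda q_j/(32k)$.

Summing over the $k$ arcs leaving $x$, its jobs enter round $j+1$ at rate $\lambda q_{j+1}$. Its tokens enter round $j+1$ at rate at least

$$
\rho_je^{-\tau_j}-\frac{\ell\lambda q_j}{32k}\ \ge\ \rho_j-\frac{\delta}{2L}-\frac{(1-\delta)q_j}{32}=\rho_{j+1}.
$$

This completes the induction. ∎

### A.3 Proof of Proposition 3.2

First let $\Delta t=0$. Fix a good vertex $v$ and a time $t\ge0$. We show that a job arriving at $v$ at time $t$ is dropped with probability at most

$$
\Lambda\, d^{\,C\log d}(d/\lambda)^{M-\lambda d}. \tag{5}
$$

This suffices, because every other scheduler has drop rate at most $\lambda$.

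**Step 1: isolating the neighbourhood.** Put $I=[t-d^2,t]$ and $I'=[t-d^2-L,t]$. A server is *slow at time $s$* if it has fewer than $B$ ticks in $(s-L,s]$. We use the following observation twice.

> **(O)** Suppose $y$ is not slow at $s$ and receives only (R2)-jobs during $(s-L,s]$. Then $y$ is empty just after its last tick in this interval, and $z_y(s)\le\mathbf 1_S(y)$.

Indeed, (R2)-jobs enter only empty primary queues. So $(z_y-1)^+$ never increases, and it is zero after $B-1$ ticks.

Call $u\in N_v$ *spoiled* if one of the following holds for some $w\in N_u\setminus\{v\}$:

- (a) $w$ is alarmed at some time in $I$;
- (b) $u\notin S$, and some job arriving at $w$ during $I$ buys no token;
- (c) $u\notin S$, and some $y\in S\cap N_w$ is slow at some time in $I$ or has a neighbour that is alarmed at some time in $I'$.

During $I$, an unspoiled $u\in S$ receives jobs from schedulers other than $v$ only through (R2), and hence only while $v$ is not alarmed.

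An unspoiled $u\notin S$ receives no such jobs at all. To see this, take a job of $w\in N_u\setminus\{v\}$ arriving during $I$. It buys a token of some $y\in S\cap N_w$. No neighbour of $y$ is alarmed during $I'$, so $y$ receives only (R2)-jobs then. By (O), $y$ was empty just after the token was created. No other job has entered since, because the token is sold only once. So the job follows (R2) and joins $y$.

Root the ball around $v$ at $v$. Whether $u$ is spoiled depends only on the randomness strictly below $u$. For (a) and (c) this is immediate. For (b) it follows from (D), since no arc of the plan meets the server $u\notin S$. The spoiling events are therefore independent of each other, and jointly independent of the arrivals and coins at $v$ and the ticks in $N_v$.

We now bound their probabilities. Covering $I'$ by intervals, a given scheduler is alarmed at some time in $I'$ with probability at most

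$$
d^2\,\mathbb P(\mathrm{Poi}(2L)\ge8L)\le d^2e^{-L}.
$$

Likewise, a given server is slow at some time in $I$ with probability at most $d^2\,\mathbb P(\mathrm{Poi}(L/2)<B)\le d^2e^{-L/4}$. By Lemma 3.1, a given $w$ has a job without a token during $I$ with probability at most $d^2e^{-L/32}$. So $u$ is spoiled with probability at most $\eta=d^6e^{-L/32}$.

Let $c_0=\min\{\lambda/(4B),(1-\lambda)/8\}$. Choose $A$ so large that

$$
\eta\le d^{-B-2},\qquad 2^d\eta^{c_0d}\le\Lambda . \tag{6}
$$

Let $\sigma$ be the number of spoiled servers, and let $Y_s$ be the number of servers in $N_v$ that are slow at $s$. Both are stochastically dominated by $\mathrm{Bin}(d,\eta)$. Hence each $Z\in\{\sigma,Y_s\}$ satisfies

$$
\mathbb P(Z>c_0d)\le\Lambda,\qquad \mathbb E\,d^{(B+1)Z}\le e. \tag{7}
$$

Now condition on all randomness except the arrivals and coins at $v$ and the ticks in $N_v$. This fixes the set $U\subseteq N_v$ of unspoiled servers, and it does not change the law of $Y_s$. By (7), we may assume $\sigma\le c_0d$ at an additive cost $\Lambda$. Write $n=|U|=d-\sigma$ and $t_0=\max\{0,t-d^2+L\}$.

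**Step 2: times without alarm.** If $v$ is not alarmed at $s\in[t_0,t]$, it has sent fewer than $8L$ jobs during $(s-L,s]$. By Step 1 and (O),

$$
z_u(s)\le\mathbf 1_S(u)\quad\text{for all but at most }8L+Y_s\text{ servers }u\in U. \tag{8}
$$

Without an alarm, a job of $v$ is dropped only if all queues in $N_v\setminus S$ are full. By (1), $|U\setminus S|\ge3c_0d$. A drop at time $t$ would therefore force $Y_t>c_0d$, which has probability at most $\Lambda$.

**Step 3: a potential.** Put $\kappa=12B/(\lambda d)$ and $\mu=\lambda/(1-\kappa)\le1$. For a state $z$ of the queues in $U$, let $h$ be the number of free places and $b$ the number of nonempty queues. Define

$$
f(z)=\Big(\frac\mu n\Big)^{h}\,\frac{n^{n-b}\,b!}{n!}.
$$

Adding a job multiplies $f$ by $(b+1)/\mu$ if its queue was empty, and by $n/\mu$ otherwise. Both factors lie in $[1,d/\lambda]$. The maximum of $f$ is $1$, attained when all queues are full.

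While $v$ is alarmed, only its own jobs enter $U$, and they enter only a shortest queue. Each arrival at $v$ thus multiplies $f$ by at most $(b+1)/\mu$. Departures occur at rate $b$ and multiply $f$ by at most $\mu/b$. The drift of $f$ is therefore at most

$$
\Big[\lambda\Big(\frac{b+1}\mu-1\Big)+\mu-b\Big]f\le(2-\kappa b)f .
$$

If $b\ge\lambda d/(4B)$, this is at most $-f$. Otherwise $h\ge B(n-b)\ge(B-\lambda/2)d$, and so

$$
f\le e^d(d/2)^{-(B-\lambda/2)d}\le\Lambda. \tag{9}
$$

In both cases, the drift during an alarm is at most $-f+3\Lambda$.

Let $m_0=\lceil\lambda d\rceil\le n$, and let $z^\circ$ be a state with $m_0$ queues of length one and all others empty. Stirling's formula gives

$$
\lambda^{Bd-m_0}\,d^{-(B-1)d}\,\frac{m_0!}{d!}=\Lambda\, d^{\,O(1)}. \tag{10}
$$

We also have $(\mu/\lambda)^{Bd}\le C$, $(d/n)^n\le e^\sigma$ and $d!/n!\le d^\sigma$. It follows that

$$
f(z^\circ)=\mu^{Bn-m_0}\,n^{-(B-1)n}\,\frac{m_0!}{n!}\le\Lambda\, d^{\,C+(B+1)\sigma}.
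$$

Since $|S\cap U|\le M$, (8) shows that, without an alarm,

$$
f(z(s))\le f(z^\circ)\,(d/\lambda)^{M-\lambda d+B(8L+Y_s)}.
$$

By (7), for all $s\in[t_0,t]$,

$$
\mathbb E\big[f(z(s));\ v\text{ not alarmed at }s\big]\le H:=\Lambda\, d^{\,C\log d+(B+1)\sigma}(d/\lambda)^{M-\lambda d}.
$$

**Step 4: times with alarm.** Let $F(s)=\mathbb E[f(z(s));\ v\text{ alarmed at }s]$. The end of an alarm can only decrease the quantity inside this expectation. An alarm can begin only at an arrival at $v$, and that arrival multiplies $f$ by at most $d/\lambda$. Hence, in integrated form on $[t_0,t]$,

$$
F'\le-F+3\Lambda+dH .
$$

If $t_0=0$, the queues are empty at $t_0$ and $F(t_0)\le\Lambda$ by (9). Otherwise $e^{-(t-t_0)}F(t_0)\le e^{L-d^2}\le\Lambda$. In both cases $F(t)\le4\Lambda+dH$.

An alarmed scheduler drops a job only if $f=1$, so such a drop has probability at most $F(t)$. Adding Step 2 and averaging over $\sigma$ with (7) proves (5).

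**Step 5: positive delay.** Consider the queue that the next job of $v$ would join in the shadow system. It can change only at two kinds of times:

- an arrival time within distance two of $v$, shifted by $0$, $L$ or some $\tau_j$;
- a tick in $N_v$, shifted by $0$ or some $\tau_1+\dots+\tau_j$.

These times have total intensity at most $Cd^2L\le d^3$. A job is routed differently from its shadow only if one of them falls between the last epoch and its arrival. This has probability at most $d^3\Delta t$, and Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 2.2

**Upper bound.** Let $S_0$ attain $\Delta=\operatorname{disc}_\infty(G)$. Chernoff's bound and the local lemma, applied to a random set of density $\lambda$, give $\Delta=O(\sqrt{d\log d})$.

Add each vertex outside $S_0$ independently with probability $(1.2\Delta+8L^3)/((1-\lambda)d)$. The number added to $N_v$ is binomial with mean $(1+o(1))(1.2\Delta+8L^3)$. It lies in $[\Delta+7L^3,\,1.5\Delta+9L^3]$ except with probability $d^{-3}$. Each such event shares variables with at most $d^2$ others. The local lemma gives a set $S$ with

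$$
\lambda d+7L^3\le|S\cap N_v|\le M:=\lambda d+2.5\Delta+9L^3\qquad\text{for all }v.
$$

Consider the bipartite graph of all arcs into $S$. Split each node into copies of degree $L$ and at most one copy of smaller degree. König's theorem gives a proper edge colouring with $L$ colours. After the copies are merged, a node of degree $m$ has $\lfloor m/L\rfloor$ or $\lceil m/L\rceil$ arcs of each colour.

Set $k=\lfloor\lambda d/L\rfloor+7L^2$ and $\ell=\lceil d/L\rceil$, and keep $k$ arcs of each colour at each scheduler. This plan satisfies (1) and is valid everywhere. Proposition 3.2 gives the upper bound, since $(d/\lambda)^{2.5}\le d^3$.

**Lower bound.** A policy with delay is a special case of one without, so fix any policy $\pi$ with $\Delta t=0$. Write $J=J^G(\pi)$ and $D=d+1$. Let $X_v(t)$ be the number of jobs in $N_v\cup\{v\}$, and define

$$
\psi(x)=\prod_{i=x}^{BD}\frac{\lambda}{\lambda+1+\min\{i,D\}},\qquad 0\le x\le BD+1 .
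$$

This function is increasing and log-convex, and $\psi(BD+1)=1$.

Let $\tau$ be the first time after $t$ at which a job of $v$ is dropped. Consider the process that equals $e^{-(s-t)}\psi(X_v(s))$ for $t\le s<\tau$ and $e^{-(\tau-t)}$ for $s\ge\tau$. Suppose $s<\tau$ and $X_v(s)=x$. An arrival at $v$ raises the factor $\psi(x)$ to at least $\psi(x+1)$, and other arrivals do not lower it. Departures occur at rate at most $\min\{x,D\}$ and lower it by at most $\psi(x)$. Since

$$
\lambda\psi(x+1)=(\lambda+1+\min\{x,D\})\psi(x),
$$

the process is a bounded submartingale. Thus $\mathbb E\psi(X_v(t))\le\mathbb E e^{-(\tau-t)}$.

Independently of the system, let $T$ be exponential with rate $\beta$ and let $V$ be a uniform vertex. Bound $e^{-(\tau-t)}$ by the sum of $e^{-(s-t)}$ over all later drop times $s$ of jobs of $v$. Because $\int_0^s\beta e^{-\beta t}e^{-(s-t)}dt\le2\beta e^{-\beta s}$, we obtain

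$$
\mathbb E\,\psi(X_V(T))\le2J. \tag{11}
$$

A random set shows that $\operatorname{disc}_1(G)\le\sqrt d$. The claimed bound is therefore below $1/d$, and we may assume $J\le1/d$.

The derivative of the mean queue length is the arrival rate minus the drop and departure rates. Integrating against $\beta e^{-\beta t}$ gives

$$
\beta\,\mathbb E z_V(T)=\lambda-J-\mathbb P(z_V(T)>0).
$$

Let $S_T$ be the set of busy servers at time $T$, and put $W=|S_T\cap N_V|-\lambda d$. By regularity and $\beta\le1/d$, we get $\mathbb EW\ge-(B+1)$. By definition, $\mathbb E|W|\ge\operatorname{disc}_1(G)$. Hence

$$
\mathbb EW^+\ge\tfrac12(\operatorname{disc}_1(G)-B-1).
$$

Let $r=\psi(m_0+1)/\psi(m_0)\in[d,2d]$. Log-convexity gives $\psi(x)\ge\psi(m_0)r^{x-m_0}$, and (10) gives $\psi(m_0)\ge\Lambda d^{-C}$. Since $X_V(T)\ge|S_T\cap N_V|$, (11) yields $J\ge\Lambda d^{-C}\,\mathbb E r^W$.

By Jensen's inequality,

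$$
\mathbb Er^W\ge r^{-(B+1)},\qquad \mathbb Er^W+1\ge\mathbb Er^{W^+}\ge r^{\mathbb EW^+}.
$$

Together these give $(1+r^{B+1})\,\mathbb Er^W\ge r^{\mathbb EW^+}$, which proves the lower bound. ∎

### A.5 Proof of Corollary 2.3

The expansion follows from Theorem 2.2 and $\operatorname{disc}_\infty(G)\le8\sqrt d$.

Under JSQ, an empty queue is a shortest queue for each of its $D=d+1$ schedulers. With uniform tie-breaking, it receives jobs at rate at least $\lambda$. A nonempty queue becomes empty at rate at most one. The busy indicators therefore dominate independent two-state chains with upward rate $\lambda$ and downward rate one. At times $t\ge1$, each of these chains is in the upper state with probability at least $\lambda/4$. By (11),

$$
2J^G(\mathrm{JSQ})\ge e^{-\beta}(\lambda/4)^D\psi(D)\ge e^{-Cd}d^{-(B-1)d}.
$$

Comparison with the expansion gives the claim. ∎

### A.6 Proof of Lemma 3.3

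(a) Explore a ball by revealing $O_{d,r}(1)$ matched pairs. Each new half-edge is matched to an already discovered vertex with probability $O_{d,r}(1/K)$.

(b) Fix a subset $S$ of the right side. Let $p_i$ be the fraction of right half-edges of type $i$ that belong to $S$. Within each type, the left half-edges matched to $S$ form a uniform subset of a prescribed size. Their indicators are thus independent Bernoulli variables, conditioned on each type total being equal to its mean. An integer mean of a binomial law is a mode, so the conditioning event has probability at least $(nd+1)^{-m}$.

Before conditioning, let $Z$ count the left vertices with $|Y_v(p)-\lambda d|\le\varepsilon\sqrt d$. Independence, (2) and the inequality of arithmetic and geometric means give $\mathbb E\,100^Z\le2^n$. Hence $\mathbb P(Z\ge n/2)\le5^{-n}$.

Take a union bound over the $2^n$ subsets and the two sides. With the stated probability, every vertex set has deviation greater than $\varepsilon\sqrt d$ at half of the vertices or more. ∎

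We shall verify (2) through the following fact. Let $Y$ be a sum of at most $d$ independent variables with values in $[0,4]$, and suppose that

$$
\operatorname{Var}Y\ge c_1d\qquad\text{or}\qquad|\mathbb EY-\lambda d|\ge c_1d. \tag{12}
$$

Then $\mathbb P(|Y-\lambda d|\le\varepsilon\sqrt d)\le1/100$, provided $\varepsilon$ is small and $d$ is large in terms of $c_1$. The first case follows from the Berry–Esseen theorem and the second from Chebyshev's inequality.

### A.7 Proof of Theorem 2.4

**The two sequences.** For $G_n$, take $n$ copies of each vertex of $K_{d,d}$ and use the edges of $K_{d,d}$ as types. The result is a random lift, which is always simple. Choosing all copies of $\lfloor\lambda d\rfloor$ vertices on each side shows that $\operatorname{disc}_\infty(G_n)\le1$. By Lemma 3.3(a), we can choose realizations that converge locally to $\mathbb T_d$.

For $G'_n$, use a single type. Then $Y_v(p)\sim\mathrm{Bin}(d,p)$ satisfies (12) for all $p$, with $c_1$ depending only on $\lambda$. For fixed $d$, the bipartite configuration model is simple with probability bounded away from zero. By Lemma 3.3, we can choose simple realizations that converge locally to $\mathbb T_d$ and have $\operatorname{disc}_1(G'_n)\ge c\sqrt d$.

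Theorem 2.2 gives the stated bounds for both sequences. For every local $\pi$, Lemma 2.1 then gives

$$
\lim_nJ^{G_n}(\pi)=J^{\mathbb T_d}(\pi)=\lim_nJ^{G_n'}(\pi)\ge\Lambda\, d^{\,c\sqrt d}.
$$

This proves the lower bound on $J_{\mathrm{MF}}$ and, after decreasing $c$, the bound on the ratio.

**Upper bound on $J_{\mathrm{MF}}$.** Let $\varepsilon=A'\log d/\sqrt d$, where $A'$ is a large constant. On any finite $d$-regular graph, put each vertex into $S$ with probability $\lambda+3\varepsilon$, and give each arc a uniform colour in $\{1,\dots,L\}$, all independently. Set

$$
k=\Big\lceil\frac{(\lambda+2\varepsilon)d}{L}\Big\rceil,\qquad \ell=\Big\lfloor\frac{(1+\varepsilon)d}{L}\Big\rfloor,\qquad M=(\lambda+4\varepsilon)d .
$$

These parameters satisfy (1). Call $v$ *bad* if $|S\cap N_v|>M$, or if some colour has fewer than $k$ arcs from $v$ into $S$ or more than $\ell$ arcs into $v$. By Chernoff's bound, this has probability at most $(2L+1)e^{-c\varepsilon^2d/L}\le d^{-3}$. The event shares variables with at most $d^2$ others.

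Give each vertex an auxiliary Poisson clock of rate one. When the clock of a bad vertex rings, resample its variables. By the local lemma,

$$
\int_0^\infty\mathbb P(v\text{ is bad at auxiliary time }s)\,ds\le1.
$$

Stop at a time drawn uniformly from $[0,T_0]$ with the shared seed. Each vertex is then bad with probability at most $1/T_0$.

Let each scheduler keep $k$ random arcs of each colour into $S$, or all of them if there are fewer. The resulting plan is valid at every vertex that is not bad. By Proposition 3.2, its expected drop rate is at most

$$
\Lambda\, d^{\,C\sqrt d\log d}+\operatorname{cyc}_R(G)+d^{R+1}/T_0+d^3\Delta t. \tag{13}
$$

It remains to make this policy local. The market probabilities depend on the plan only within a bounded distance. Each resampling and each shadow routing decision depends only on randomness and earlier updates within a bounded distance.

Let a scheduler reconstruct its assigned queue by tracing these dependencies inside its ball of radius $r$, and let it use its own queue if they leave the ball. By the chain bound (3), the probability of leaving the ball before any fixed time tends to zero as $r\to\infty$, uniformly in $G$. By Lemma A.1, this local policy satisfies (13) up to an error that vanishes as $r\to\infty$.

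Apply it to $G_n$ and let $n$, $r$ and $T_0$ tend to infinity, in this order. Since $\Delta t\le\Lambda$, the bound follows. ∎

### A.8 Proof of Theorem 2.5

Fix $a>0$ with $4a<\min\{\lambda,1-\lambda\}$, and also with $2a<|2\lambda-1|$ if $\lambda\ne1/2$. Put

$$
h=\lfloor ad\rfloor,\qquad d_1=\lfloor\lambda d\rfloor-2h,\qquad d_0'=d-4h-d_1 .
$$

All three numbers are positive, and $h\ge3$.

**Construction.** Take a set splitting instance with $Q$ sets, in which every element occurs. The *labels* are its elements and two symbols $\top,\bot$. Give an element $x$ the weight $w(x)$ equal to $h$ times its number of occurrences, and put $w(\top)=Qd_1$ and $w(\bot)=Qd_0'$. The weights sum to $Qd$.

On each side, create $Kw(x)$ vertices for each label $x$ and each ordered $h$-tuple of sets, with repetitions allowed. Thus $n=KdQ^{h+1}$. Every half-edge *requests* a label. For each set in a vertex's tuple, four of its half-edges request the four elements of that set. Of the remaining half-edges, $d_1$ request $\top$ and $d_0'$ request $\bot$.

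A left half-edge has type $(x,y)$ if its vertex has label $x$ and it requests $y$. A right half-edge has type $(x,y)$ if its vertex has label $y$ and it requests $x$. This type occurs $Kw(x)w(y)Q^{h-1}\ge K$ times on each side. Sample $G$ from the typed configuration model. Every half-edge then leads to a vertex with the requested label.

**Splittable instances.** Take an assignment that splits every set. Let $S$ consist of the vertices whose label is $\top$ or an element of value one. Every vertex has $2h+d_1=\lfloor\lambda d\rfloor$ neighbours in $S$, so $\operatorname{disc}_\infty(G)\le1$.

**Other instances.** Suppose every assignment splits at most a fraction $1-\varphi$ of the sets. Fix $p$, a side and a label, and choose a uniform vertex $v$ with that side and label. Its tuple consists of independent uniform sets. Therefore $Y_v(p)$ has the law of

$$
\xi_1+\dots+\xi_h+\mathrm{Bin}(d_1,p_\top)+\mathrm{Bin}(d_0',p_\bot),
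$$

where all terms are independent and the $\xi_i\in\{0,\dots,4\}$ have a common law. The probability that $\xi_1=2$ is the expected fraction of sets split by a random assignment, so it is at most $1-\varphi$.

The laws of $\xi_1$ satisfying this constraint, together with $(p_\top,p_\bot)\in[0,1]^2$, form a compact set. Up to errors $O(1/d)$, the mean and variance of $Y_v(p)$ divided by $d$ are continuous functions on this set that do not depend on $d$.

If the limiting variance vanishes, then $\xi_1$ is a constant $j\ne2$ and $p_\top,p_\bot\in\{0,1\}$. The limiting mean is then

$$
ja+p_\top(\lambda-2a)+p_\bot(1-\lambda-2a).
$$

For it to equal $\lambda$, one of the following would have to hold:

$$
(j-2)a=0,\qquad ja=\lambda,\qquad(4-j)a=1-\lambda,\qquad(j-2)a=2\lambda-1.
$$

The choice of $a$ excludes all four. By compactness, (12) holds with $c_1$ depending only on $\lambda$. Averaging over the labels gives (2).

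There are at most $(4Q+2)^2\le36\sqrt n$ types. For $K$ large in terms of $d$, Lemma 3.3(b) gives $\operatorname{disc}_1(G)\ge c\sqrt d$ with probability at least $0.9$.

**Removing parallel edges.** Given a repeated edge $(u,v)$, choose an edge $(u',v')$ of the same type such that $u'$ is not adjacent to $v$ and $v'$ is not adjacent to $u$. This is possible when $K>2d^2$. Replace the two edges by $(u,v')$ and $(u',v)$. The switch respects all requests and reduces the number of surplus parallel edges.

By Lemma 3.3(a), making $G$ simple changes the neighbourhoods of an expected fraction $O_d(1/K)$ of the vertices. Choose $K$ large in terms of $d,\lambda,B$. With probability at least $0.9$, the simple graph has $\operatorname{cyc}_R\le\Lambda$, and $\operatorname{disc}_1$ has changed by at most one.

Since $d$ and $K$ are constants, the construction takes polynomial time. By Theorem 2.2, with probability at least $0.8$,

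$$
J^*(G)\le\Lambda\, d^{\,C\log^3d}\ \text{ for splittable instances},\qquad J^*(G)\ge\Lambda\, d^{\,c\sqrt d}\ \text{ for the others}.
$$

After decreasing $c$, an approximation within a factor $d^{\,c\sqrt d}$ distinguishes the two cases. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
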